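# Rank Three Suffices for Nearest Neighbors, but Not for Farthest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

One full-rank attention head finds nearest neighbors at every context length. Amsel, Yehudai and Bruna conjectured that no fixed transformer of lower rank can approximate this function at all lengths, whatever its depth. We disprove the conjecture. In every dimension $d$, we construct a single hardmax transformer of rank three and constant depth that finds the nearest neighbors of all $N$ tokens at once, for every $N$ and every input. Its answer is exact unless the neighbor lies within distance $O(dN^{-c})$, for any prescribed $c$, and in that case its error is of the same order. It uses $2^{O(d)}$ heads, which is optimal up to the constant in the exponent. We then show that nearest neighbor search is the only exception of its kind. If the query-key matrix $A$ of a head is not a positive multiple of the identity, hardmax transformers of fixed size need rank at least $\frac23\operatorname{rank}(A)-3$ to approximate it at all lengths, even with arbitrary MLPs. In particular, farthest neighbors require rank linear in $d$.

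## 1 Introduction

The rank of an attention head is the dimension in which it compares queries with keys. In practice it is far smaller than the dimension $d$ of the tokens. Amsel, Yehudai and Bruna [AYB24] measured the cost of this choice on the nearest neighbor function, which one head of rank $d$ computes exactly. They showed that in high dimension, one layer needs $(d/r)^{\Omega(1/\epsilon)}$ heads of rank $r$ to reach error $\epsilon$. They also showed that two layers with $O(d^3/\epsilon^2)$ rank-one heads suffice when there are two candidate points. They conjectured that this benefit of depth is confined to short contexts: no transformer of rank $r<d$, with its size and weights fixed, approximates the nearest neighbor function for every context length $N$ [AYB24, Section 6].

Weak readings of the conjecture have shortcuts. If there is only one query, every token can copy it and compute its own score in an MLP. If the data are uniform and $N$ is large, the query is itself close to its nearest neighbor. We therefore study the demanding reading, in which every token is a query and the input is arbitrary. There are then $N^2$ scores and only $N$ tokens of fixed size to evaluate them. A point at nearly the right distance is not good enough, since it can be far from the right point.

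We show that the conjecture fails even in this form. The reason is specific to nearest neighbors: a token and its neighbor determine an empty ball, and this ball excludes the other *queries* as well as the other keys. For every other query-key matrix, queries and keys can be placed in separate regions, and we prove that depth then cannot replace rank. The theory in [AYB24] concerns nearest neighbors, while the experiments use farthest neighbors as a close substitute. These two functions turn out to lie on opposite sides of a dichotomy.

### 1.1 Our Contributions

- In Section 4, we construct a rank-three transformer that computes all nearest neighbors, with weights that do not depend on $N$. A softmax version has size independent of $N$ as well.
- In Section 5, we show that positive multiples of the identity are the only query-key matrices for which such a reduction in rank is possible. For all others, we determine the necessary rank up to a factor of $3/2$ and an additive constant.
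- In Section 6, we show that the exponential number of heads in our construction is necessary at constant rank and depth.

## 2 Related Work

**Rank of attention.** Limitations of low rank in one layer were studied in [BYR+20, SHT23, AYB24]. The closest positive result is the two-point construction of [AYB24]. General simulations of parallel algorithms by transformers [SHT24, LYS+25] use width polynomial in $N$ and arbitrary tokenwise maps, so they do not address fixed size. We borrow from this literature the standard use of a low-dimensional head as a table lookup.

**Proximity problems.** In fixed dimension, all nearest neighbors can be found in time $O(N\log N)$ [Vai89]. Shifted Z-order curves give approximate nearest neighbors and exact closest pairs; see [CHJ20] and its account of earlier work by Chan and by Liao, Lopez and Leutenegger. Z-order curves also underlie an approximate top-$k$ attention mechanism [ZHL+25]. We use these curves together with the classical cone argument of [Yao82]. What we add is a way to obtain exact answers, across an unbounded number of distance scales, from a fixed number of rank-three heads. Williams [Wil18] separated the running times of closest and farthest pair under the strong exponential time hypothesis. Our dichotomy is an unconditional analogue for attention.

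**Lower bounds for deep transformers.** Chen, Peng and Wu [CPW24] prove lower bounds for causal transformers of bounded width and precision. Hardmax transformers on finite alphabets have been analyzed through restrictions and small-depth circuits [Hah20, HAF22], but those bounds do not distinguish between ranks. Our use of the switching lemma [Hås86] follows the parallel machine lower bounds of Beame and Håstad [BH89]. Rank enters through a covering argument in the style of shallow cuttings [Mat92].

## 3 Setting and Notations

**Target functions.** The input is $X=(x_1,\dots,x_N)$ with $x_i\in\mathbb S^{d-1}$ and $N,d\ge2$. Throughout, ties are broken by least index. For $A\in\mathbb R^{d\times d}$, define
$$f_A(X)_i=x_{j^*},\qquad j^*=\operatorname*{arg\,max}_{j\ne i}\ x_j^\top Ax_i .$$
Then $f_I$ returns the nearest neighbor of every token, and $f_{-I}$ returns the farthest. The single-query target of [AYB24] is the last output of $f_I$. We write $D_i=\min_{j\ne i}\|x_i-x_j\|$. Unmarked norms are Euclidean.

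**Transformers.** As in [AYB24, Section 6], we use self-masked attention and concatenated positional encodings. Token $i$ starts in the state $z_i=(x_i,e_i,0)\in\mathbb R^m$, where $e_i\in\mathbb R^2$ does not depend on $N$. A hardmax layer with $H$ heads of rank $r$ performs
$$z_i\leftarrow z_i+\sum_{h=1}^H V_hz_{a_h(i)},\qquad a_h(i)=\operatorname*{arg\,max}_{j\ne i}\ z_j^\top K_hQ_h^\top z_i,\qquad K_h,Q_h\in\mathbb R^{m\times r},$$
followed by $z_i\leftarrow z_i+\mathrm{MLP}(z_i)$. The MLP is a finite network of affine maps and gated ReLU units $(a,b)\mapsto a\max(b,0)$. After $L$ layers, a linear map gives the output $T_i(X)$. Arithmetic is exact. The value matrices can be given rank one by duplicating heads, which does not affect our bounds.

**Generalized transformers.** Our lower bounds hold for a larger class.

- States have any dimension, and the initial state is any function of $(i,x_i)$.
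- Queries and keys are arbitrary functions from states to $\mathbb R^r$. Each hardmax head may be self-masked or unmasked.
- The new state is any function of $(z_i,z_{a_1(i)},\dots,z_{a_H(i)})$, and the output is any function of the last state.

All these functions are Borel and may depend on $N$.

## 4 Low-Rank Construction for Nearest Neighbors

The benchmark is a single head with $KQ^\top=A$.

**Fact 1 (One Head).** *One hardmax head of rank $\operatorname{rank}(A)$ computes $f_A$ exactly for all $N$.*

Our main result nearly reproduces this guarantee for $A=I$, with a rank that does not depend on $d$.

**Theorem 2 (Rank-Three Upper Bound).** *For every $d\ge2$ and integer $c\ge1$, there is a hardmax transformer $T$ of rank $3$, with $O(c)$ layers, $2^{O(d)}$ heads per layer and width $c\,2^{O(d)}$, with the following property. Let $\delta_N=64000\,dN^{-c}$. For every $N\ge2$, every input $X$ and every $i$,*
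$$\|T_i(X)-f_I(X)_i\|\le2\delta_N,\qquad\text{and}\qquad T_i(X)=f_I(X)_i\ \text{ if }D_i>\delta_N .$$

The proof is in Appendix A. Taking $c=O(\log(d/\epsilon))$ gives one transformer whose error is at most $\epsilon$ on all inputs of all lengths. This disproves the conjecture for every $d\ge4$.

With softmax, the full-rank construction of [AYB24] chooses its temperature according to $N$. If our weights may also depend on $N$, the construction carries over.

**Corollary 3 (Softmax).** *For every $d$ and $\epsilon>0$, there is a rank-three softmax architecture of fixed size such that, for every $N$ and every distribution of $X$, some setting of its weights gives $\mathbb E\max_i\|T_i(X)-f_I(X)_i\|^2\le\epsilon$. Its MLPs may be ordinary GELU networks.*

**Proof intuition.** With query $(1,t,t^2)$, a rank-three head lets every token post a quadratic polynomial and ask which posted polynomial is largest at $t$. Using the positional encodings as a lookup table, each token maps its point onto several Z-order curves. Searching along these curves gives a rough estimate $\rho_i$ of $D_i$.

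This does not identify the neighbor, which may lie in a large, tight cluster. We therefore reverse the search. For each vector $o$ in a fixed net, token $i$ posts a small region around $x_i+\rho_io$. Token $j$ looks for the smallest posted region that contains it, up to a small factor. One head does this at all scales at once, because a region can be encoded as a parabola that is taller when it is narrower.

If $j$ is the nearest neighbor of $i$, then for a suitable $o$ it must find $i$. Indeed, the owner of any competing region would lie in the empty ball around $x_i$. Each token thus obtains a list of bounded length containing all tokens whose nearest neighbor it is. It computes its exact distance to each of them, and they select the best offer.

## 5 Low-Rank Separation for All Other Heads

We now show that Theorem 2 does not extend to any other matrix of large rank.

**Theorem 4 (Low-Rank Lower Bound, Any Depth).** *Let $r\ge1$. Suppose that $A$ is not a positive multiple of $I$ and that $\operatorname{rank}(A)\ge3\lceil r/2\rceil+4$. There are a distribution $\omega$ on $\mathbb S^{d-1}$ and a constant $\epsilon_A>0$ such that, for all $N\ge N_0(r)$, every generalized transformer of rank $r$ with*
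$$(H\log N)^L\le N^{1/(1000r^2)}\tag{1}$$
*satisfies*
$$\mathbb E_{X\sim\omega^N}\ \frac1N\sum_{i=1}^N\|T_i(X)-f_A(X)_i\|^2\ge\epsilon_A .$$
*For $A=-I$, one can take $\epsilon_A=1/20$.*

The proof is in Appendix B. To get below this error, a transformer of constant depth needs polynomially many heads in $N$. One with a fixed number of heads needs depth $\Omega_r(\log N/\log\log N)$. For $r=3$, the theorem applies to farthest neighbors in every dimension $d\ge10$.

Let $r^*(A)$ be the least $r\ge1$ such that, for every $\epsilon>0$, some fixed hardmax transformer of rank $r$ is within $\epsilon$ of $f_A$ on all inputs of all lengths. Fact 1 and Theorems 2 and 4 give the following.

**Corollary 5 (Dichotomy).** *If $A$ is a positive multiple of $I$, then $r^*(A)\le3$. For every other nonzero $A$,*
$$\tfrac23\operatorname{rank}(A)-3\le r^*(A)\le\operatorname{rank}(A).$$

**Proof intuition.** Half of the tokens encode points in the plane, and the other half encode polynomials with $k$ coefficients. Each polynomial must retrieve the point closest to its graph. A random restriction argument shows that two independent tokens rarely interact in a small transformer. Given the other tokens, the set of interacting pairs is essentially a short union of halfspace relations in dimension $r+1$. Halfspaces of mass $1/n$ in that dimension can be covered using a family of about $n^{\lceil r/2\rceil}$ sets of similar mass. However, each such set captures a noticeable part of only about an $n^{-k}$ fraction of the graphs. So when $k>\lceil r/2\rceil$, a polynomial almost never interacts with its answer.

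## 6 Exponential Lower Bound on the Number of Heads

The same method applies to $f_I$ when the context length is a small exponential in $d$.

**Theorem 6 (Number of Heads).** *For every $r$ and every $d\ge d_0(r)$, there is a length $N=e^{\Theta(d/r)}$ with the following property. If a generalized transformer of rank $r$ has $\|T_i(X)-f_I(X)_i\|\le1/3$ for all $X$ of length $N$ and all $i$, then $L\log(Hd)=\Omega(d/r^3)$.*

The proof is in Appendix C. For $r=3$ and large $d$, the transformer of Theorem 2 with $c=1$ meets this accuracy. Hence $2^{\Theta(d)}$ heads are necessary and sufficient at rank three and any sufficiently large constant depth.

## 7 Conclusions and Limitations

Depth removes the dependence on context length from low-rank nearest neighbor search, at a necessary cost exponential in the dimension. For any other query-key matrix, it saves at most about a third of the rank.

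Our construction concerns expressive power only. It uses MLPs, a wide residual stream, a tailored positional encoding and numbers as large as $N^{O(cd)}$, and we make no claim that training finds it. Our lower bounds are for hardmax heads, and the distribution in Theorem 4 is not the uniform one used in the experiments of [AYB24]. We do not know whether rank two suffices in Theorem 2, or whether the factor $2/3$ in Corollary 5 can be raised to $1$.

## A Proofs from Section 4

In A.1 we implement arithmetic with rank-three heads. In A.2 we map points to the line. We prove Theorem 2 in A.3 and Corollary 3 in A.4.

### A.1 Arithmetic with Rank-Three Heads

We treat the coordinates of the state as registers and write each result into a fresh one. Gated MLPs compute sums, products, maxima and minima exactly. For example, $ab=a\max(b,0)-a\max(-b,0)$.

All our heads have the same form. Each token $j$ *posts* a polynomial $P_j$ of degree at most two, whose coefficients are its key. Token $i$ *queries* a number $t$, using the vector $(1,t,t^2)$. It receives chosen registers of the *winner*, the least $j\ne i$ maximizing $P_j(t)$.

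Let $p=d+1$. For a nonnegative integer with binary expansion $a=\sum_la_l2^l$, put $\sigma(a)=\sum_la_l2^{pl}$. The positional encoding is $e_i=(i,\sigma(i))$.

Assume $N\ge3$. Let $n$ be the largest power of two not exceeding $N$, and let $M=n^{2c}$. Then $N^c\le M\le N^{2c}$.

**Lemma 7.** *With $O(c)$ layers of $O(1)$ heads, and weights independent of $N$, each token can compute:*

1. *the indicator $\mathbb 1[t>0]$ of a register $t$;*
2. *the numbers $n$ and $M$;*
3. *the number $\sigma(\lfloor M\xi\rfloor)$, for a register $\xi\in[0,1)$;*
4. *a number $u$ with $15/16\le u\rho\le1$, for a register $\rho\in[1/M,2]$.*

*Proof.* (1) Token $j$ posts $P_j(t)=jt$. Let $j(t)$ be the winner for the query $t$. It is the largest other index if $t>0$, and the smallest otherwise. These differ because $N\ge3$. So $\mathbb 1[t>0]=\min(1,j(t)-j(0))$.

With this test, a token can compare its own polynomial with the winner's and keep the better set of registers. In the rest of this proof, we may therefore maximize over all $j\in[N]$.

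(2) We have $\sigma(j)\le j^p$, with equality exactly when $j$ is a power of two. Hence the constant polynomial $j(1+\sigma(j)-j^p)$ is largest for $j=n$. The MLP then computes $M$.

(3) For $0\le t\le N$, the polynomials $-(t-j)^2$ give a closest $j\in[N]$ to $t$, and $\lfloor t\rfloor=j-\mathbb 1[j>t]$. Query again at $\lfloor t\rfloor$, and multiply the retrieved $\sigma(j)$ by $\min(1,\lfloor t\rfloor)$. This gives $\sigma(\lfloor t\rfloor)$.

Now put $\xi_0=\xi$, $b_l=\lfloor n\xi_{l-1}\rfloor$ and $\xi_l=n\xi_{l-1}-b_l$ for $1\le l\le2c$. Since $n$ is a power of two,
$$\sigma(\lfloor M\xi\rfloor)=\sum_{l=1}^{2c}\sigma(b_l)\,n^{p(2c-l)}.$$

(4) Start with $u=1/2$, and write $t=u\rho\in[1/(2M),1]$. Maximize $-(jt-1)^2$ over $j$, and subtract $\mathbb 1[jt>1]$ from the maximizer. The result is $\min(N,\lfloor1/t\rfloor)$. Multiply $u$ by it. This keeps $t\le1$, and it either multiplies $t$ by $N$ or leaves $t\ge1/2$. After $2c$ repetitions, $t\ge1/2$. Finally, apply $u\leftarrow u(2-u\rho)$ twice. Each application squares $1-t$. ∎

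### A.2 Z-Order Codes with Gaps

For $w\in[-3,3]^d$ and a shift $\tau\in\{0,1/3\}^d$, let $\xi_a=(w_a+3)/10+\tau_a\in[0,1)$. Define
$$\gamma_\tau(w)=\sum_{a=1}^d2^{a-1}\sigma(\lfloor M\xi_a\rfloor),\qquad \Delta_\tau(w,w')=\frac{|\gamma_\tau(w)-\gamma_\tau(w')|^{1/p}}M .$$
By Lemma 7, a code $\gamma_\tau(w)$ can be computed with $O(c)$ layers of $O(d)$ heads. The next lemma is a version of the standard shifting argument.

**Lemma 8.** *Let $w,w'\in[-3,3]^d$.*

1. *For every $\tau$, we have $\|w-w'\|_\infty\le40\max(\Delta_\tau(w,w'),1/M)$.*
2. *For some $\tau$, we have $\Delta_\tau(w,w')\le\|w-w'\|_\infty$.*

*Proof.* In base $2^p$, digit $l$ of $\gamma_\tau(w)$ is less than $2^{p-1}$. It lists bit $l$ of each of the integers $\lfloor M\xi_a\rfloor$.

If the two codes agree, then $M\|\xi-\xi'\|_\infty<1$. Otherwise, let $h$ be the highest digit at which they differ. Then
$$2^{ph-1}\le|\gamma_\tau(w)-\gamma_\tau(w')|<2^{p(h+1)}.$$
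The integers agree above bit $h$, so $M\|\xi-\xi'\|_\infty<2^{h+1}\le4M\Delta_\tau$. This proves (1).

For (2), assume $\delta=\|w-w'\|_\infty/10$ is positive. We always have $\Delta_\tau<1$, so we may also assume $\delta<1/3$. Let $\ell$ be the least number of the form $2^{-q}$, $q\in\mathbb Z$, that exceeds $3\delta$. Then $\ell\le\min(1,6\delta)$.

The grids $\ell\mathbb Z$ and $\ell\mathbb Z-1/3$ are at distance $\ell/3>\delta$, so an interval of length at most $\delta$ misses one of them. We can therefore choose each $\tau_a$ so that $\xi_a$ and $\xi'_a$ lie in the same dyadic interval of length $\ell$. Then either the codes agree or $2^{h+1}\le M\ell$. In both cases $\Delta_\tau\le\ell\le6\delta$. ∎

### A.3 Proof of Theorem 2

The last layer will copy the point of some other token, which is correct when $N=2$. So assume $N\ge3$. Put $\kappa=40\sqrt d$.

**Step 1: estimating the distance.** For each shift $\tau$, token $j$ posts $-(t-\gamma_\tau(x_j))^2$, and token $i$ queries $\gamma_\tau(x_i)$. The winner $j_\tau$ minimizes $\Delta_\tau(x_i,x_j)$ over $j\ne i$. Token $i$ computes
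$$\rho_i=\min\Big(2,\ \sqrt d\,\min_\tau\|x_i-x_{j_\tau}\|_\infty\Big).$$
By Lemma 8,
$$D_i\le\rho_i\le\kappa\max(D_i,1/M).$$
Call $i$ *active* if $M\rho_i>40\kappa^2$. An active token has $\rho_i/\kappa\le D_i\le\rho_i$. It computes $u_i$ with $15/16\le u_i\rho_i\le1$. An inactive token has $\rho_i\le\delta_N$.

**Step 2: the reverse search.** Let $\mathcal S=\{v:1/\kappa\le\|v\|\le1\}$, and put $\eta_o=\|o\|/(40\kappa)$ for $o\in\mathcal S$. There is a set $\mathcal O\subset\mathcal S$ of size $2^{O(d)}$ such that every $v\in\mathcal S$ has some $o\in\mathcal O$ with $\|v-o\|_\infty\le\eta_o$.

To see this, split $\mathcal S$ into $O(\log d)$ shells of the form $s\le\|v\|\le2s$. For each shell, take a grid of side $s/(40\kappa)$ and choose one point of the shell from every cube that meets it. These cubes lie in a ball of radius $3s$, whose volume is $(O(s)/\sqrt d)^d$. So there are $2^{O(d)}$ of them.

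Call a pair $(o,\tau)$ a *slot*. In each slot, inactive tokens post $-1$, and each active token $i$ posts
$$P_i(t)=u_i^{4p}\Big[2(M\eta_o\rho_i)^{2p}-\big(t-\gamma_\tau(x_i+\rho_io)\big)^2\Big].$$
Token $j$ queries $\gamma_\tau(x_j)$. It receives the winner's index $b_{o,\tau}(j)$ and the winner's point.

**Lemma 9.** *If $i$ is active and $j$ is a nearest neighbor of $i$, then $b_{o,\tau}(j)=i$ for some slot.*

*Proof.* The vector $(x_j-x_i)/\rho_i$ lies in $\mathcal S$. Choose $o\in\mathcal O$ with
$$x_j-x_i=\rho_i(o+e),\qquad\|e\|_\infty\le\eta_o .$$
In particular, $\|e\|\le\|o\|/20$. By Lemma 8(2), some $\tau$ has $\Delta_\tau(x_j,x_i+\rho_io)\le\eta_o\rho_i$. Fix this slot. For every active token $l$,
$$P_l(\gamma_\tau(x_j))=(Mu_l^2)^{2p}\Big[2(\eta_o\rho_l)^{2p}-\Delta_\tau(x_j,x_l+\rho_lo)^{2p}\Big].\tag{2}$$
So the score of $i$ is at least $(Mu_i^2\eta_o\rho_i)^{2p}>0$.

Let $l$ be the winner. Its score is positive, so $l$ is active and $\Delta_\tau(x_j,x_l+\rho_lo)\le2\eta_o\rho_l$. Being active also gives $1/M<\eta_o\rho_l$. By Lemma 8(1),
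$$x_j-x_l=\rho_l(o+e'),\qquad\|e'\|\le2\kappa\eta_o=\|o\|/20 .$$
Comparing the scores of $i$ and $l$ in (2) gives $u_i^2\rho_i\le2^{1/(2p)}u_l^2\rho_l$. Therefore
$$\rho_l\le2^{1/(2p)}\Big(\frac{u_l\rho_l}{u_i\rho_i}\Big)^2\rho_i\le2^{1/6}\Big(\frac{16}{15}\Big)^2\rho_i\le\frac32\rho_i .$$
The bounds on $e$ and $e'$ give $\|o+e'\|^2\le1.11\|o\|^2$ and $\langle o+e,o+e'\rangle\ge0.89\|o\|^2$. Hence
$$\begin{aligned}\|x_i-x_l\|^2-\|x_i-x_j\|^2&=\rho_l\big(\rho_l\|o+e'\|^2-2\rho_i\langle o+e,o+e'\rangle\big)\\&\le\rho_l\rho_i\|o\|^2(1.665-1.78)<0 .\end{aligned}$$
No other token is strictly closer to $x_i$ than $x_j$ is, so $l=i$. ∎

**Step 3: exact selection.** In each slot, token $j$ sets $b=b_{o,\tau}(j)$ and posts
$$-(t-b)^2-\|x_j-x_b\|^2/8 .$$
Token $i$ queries $t=i$. Tokens with $b=i$ score at least $-1/2$, and all others score at most $-1$. So if any token has $b=i$, the winner is the closest such token to $x_i$. By Lemma 9, if $i$ is active, its nearest neighbor of least index wins in some slot.

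Token $i$ now has a list of candidates $j_1,j_2,\dots$, consisting of its winners from Steps 1 and 3. It computes the squared distances $q_s=\|x_i-x_{j_s}\|^2$, their minimum $q^*$, and
$$j^*=\min_s\big(j_s+2n\,\mathbb 1[q_s>q^*]\big).$$
Since $2n>N$, this is the closest candidate of least index. A final head with polynomials $-(t-j)^2$ copies $x_{j^*}$ to the output.

If $i$ is active, the output is $f_I(X)_i$. This includes every token with $D_i>\delta_N$. If $i$ is inactive, the candidates from Step 1 ensure $\|x_{j^*}-x_i\|\le\rho_i\le\delta_N$. Since also $D_i\le\delta_N$, the error is at most $2\delta_N$.

All slots are processed in parallel, which gives the stated depth, width and number of heads. No weight depends on $N$. ∎

### A.4 Proof of Corollary 3

Choose $c$ so that $(2\delta_N)^2\le\epsilon/3$ for all $N\ge2$. In layer $\ell$, use softmax with scores $\beta_\ell P_j(t)-\sqrt{\beta_\ell}\,j$. The extra term changes only the constant coefficient, so the rank is still three. As $\beta_\ell\to\infty$, this layer converges pointwise to the hardmax layer, including its rule for ties.

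Softmax layers are continuous. Letting $\beta_1\to\infty$, then $\beta_2\to\infty$, and so on, therefore recovers $T$ on every input. The output is always a convex combination of the $x_j$. By dominated convergence, some finite $\beta_1,\dots,\beta_L$ give expected error at most $2\epsilon/3$.

Finally, let $G$ be the GELU function. We have $G(a)-G(-a)=a$, and locally uniformly,
$$\max(a,0)=\lim_{\lambda\to\infty}\frac{G(\lambda a)}\lambda,\qquad a^2=\lim_{\lambda\to0}\sqrt{\frac\pi2}\,\frac{G(\lambda a)+G(-\lambda a)}{\lambda^2}.$$
So a gated unit is a locally uniform limit of GELU networks of fixed size. The softmax transformer is a composition of continuous maps on a compact input space. Replacing its gated units thus changes its output by an arbitrarily small amount. ∎

## B Proofs from Section 5

In this appendix and the next, $k=\lceil r/2\rceil+1$. Thus $2\le k\le2r$ and $r+1\le2k-1$. Constants $C_k$ depend only on $k$, and $N$ is large in terms of $k$.

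**Definition 10.** Let $\omega$ be a distribution of tokens. Let $\Pi$ be a distribution of pairs $(x,y)$ in which $y\sim\pi$ and, given $y$, $x\sim\nu_y$. We call $\Pi$ *spread* if both its marginals are at most $6\omega$ and, for every Borel set $B$ and every $\beta\in(0,1)$,
$$\pi\{y:\nu_y(B)>\beta\}\le C_k\,\omega(B)^k\beta^{-k^2}.$$

Draw $Z\sim\omega^N$ and a uniform pair of distinct positions $(t,s)$. Let $Z^x$ be $Z$ with $x$ placed at position $t$, and let $Z^y$ be $Z$ with $y$ placed at position $s$. Let $Z^{xy}$ have both replacements.

**Proposition 11.** *Let $\Pi$ be spread, and draw $(x,y)\sim\Pi$ independently of $(Z,t,s)$. Every generalized transformer of rank $r$ satisfying (1) has*
$$\Pr\big[T_s(Z^{xy})\ne T_s(Z^y)\big]\le N^{-1/(100k^2)}.$$

We prove this in B.1–B.3 and deduce Theorem 4 in B.4.

### B.1 Independent Tokens Rarely Interact

A *$\lambda$-restriction* leaves each Boolean variable free with probability $\lambda$ and otherwise fixes it to a uniform bit, independently. We need the switching lemma for the identity of the first satisfied term. Razborov's encoding proof [Bea94] gives this form, and we recall it.

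**Lemma 12.** *Consider an ordered list of conjunctions, each with at most $w$ literals, and let $\lambda=1/(17w)$. After a $\lambda$-restriction, with probability at least $1-2^{-D}$, a decision tree of depth at most $D$ determines the first satisfied term.*

*Proof.* Consider the tree that repeatedly takes the first term not yet falsified and queries its free variables. It stops when that term is satisfied or no term remains.

Suppose that under a restriction $\varrho$ some path makes at least $D$ queries. Its first $D$ variables form blocks, one for each term examined. Extend $\varrho$ to $\varrho'$ by setting each of these variables to agree with its term. For each variable, record its place in its term, whether it ends its block, and its value on the path. There are at most $(4w)^D$ records.

We can recover $\varrho$ from $\varrho'$ and the record. The first term not falsified by $\varrho'$ is the first term examined, which identifies the first block. Reset that block to its values on the path, and repeat. Since $\Pr[\varrho]=(2\lambda/(1-\lambda))^D\Pr[\varrho']$, the failure probability is at most $(8w\lambda/(1-\lambda))^D\le2^{-D}$. ∎

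Fix two inputs $X^0,X^1$. A string $b\in\{0,1\}^N$ selects the input whose token $i$ is $X^{b_i}_i$. Define the *view* of token $i$ by
$$v_0(i)=(i,b_i),\qquad v_\ell(i)=\big(v_{\ell-1}(i),v_{\ell-1}(a_1(i)),\dots,v_{\ell-1}(a_H(i))\big),$$
where $a_h(i)$ are its winners in layer $\ell$. A view determines the token's state and its earlier views.

Take $X^0=Z$, $X^1_t=x$ and $X^1_s=y$. The inputs $Z,Z^x,Z^y,Z^{xy}$ correspond to the four settings of $(b_t,b_s)$, with all other bits zero. We call these the runs $\emptyset,x,y,xy$. For fixed $(Z,t,s)$, define:

- $I^x_\ell$, the set of tokens whose view $v_\ell$ differs between runs $\emptyset$ and $x$. These sets increase with $\ell$ and do not depend on $y$. Put $I^x=I^x_L$, and define $I^y_\ell$ and $I^y$ likewise.
- $E$, the set of pairs $(x,y)$ for which the final view of some token, as a function of $(b_t,b_s)$, depends on both bits.

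The view of token $s$ always depends on $b_s$. So $(x,y)\notin E$ implies $T_s(Z^{xy})=T_s(Z^y)$.

**Lemma 13.** *Let $K=(H\log N)^{8L}$, and assume (1). If $x,y\sim\omega$ are independent, then $\mathbb E|I^x|\le K$, $\mathbb E|I^y|\le K$, and $\Pr[(x,y)\in E]\le K/N$.*

*Proof.* Fix $X^0,X^1$. Put $D=\lceil5\log_2N\rceil$, $W=HD$ and $\lambda=1/(34W)$. We apply one $\lambda$-restriction per layer and maintain that every view is computed by a decision tree of depth at most $W$. This holds for $v_0$.

Suppose it holds for $v_{\ell-1}$, and fix a token $i$ and a head. For each token $j$ that $i$ may attend to, form all consistent conjunctions of a leaf of the tree of $i$ with a leaf of the tree of $j$. Each such term has width at most $2W$ and determines a score. Order the terms by decreasing score, and then by increasing $j$. The first satisfied term determines $v_{\ell-1}(i)$ and the view of the winner. Applying Lemma 12 to the $H$ heads gives a tree of depth $HD=W$ for $v_\ell(i)$.

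The total failure probability is at most $NHL2^{-D}\le N^{-2}$. At the end, each variable is free independently with probability $\lambda^L$. Filling in the free variables uniformly gives a uniform string $b$ that is independent of the free set.

For a tree of depth $W$, at most $W$ single flips of $b$ change the value. Now suppose that the value depends on both of two variables when the others are fixed according to $b$. Then one of the two lies on the path of $b$. The other lies on that path or on the path obtained by flipping the first. There are at most $4W^2$ such ordered pairs.

Sum over tokens and average over $(t,s)$. The expected number of views changed by flipping $b_t$ is at most $\lambda^{-L}(W+1)$. The probability that some view depends on both $b_t$ and $b_s$ is at most
$$\lambda^{-2L}\Big(\frac{4W^2}{N-1}+\frac1{N^2}\Big)\le\frac{(34W)^{2L+2}}N .$$
For large $N$ we have $34W\le(H\log N)^2$, so these bounds are at most $K$ and $K/N$.

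Finally, draw $X^0,X^1\sim\omega^N$ independently. Exchanging $X_i^0$ and $X_i^1$ wherever $b_i=1$ preserves their joint law. So the same bounds hold on average at $b=0$. ∎

### B.2 The Structure of Interactions

Next we describe $E$ using only quantities computed from $x$ alone or from $y$ alone.

**Lemma 14.** *We have $(x,y)\in E$ if and only if one of the following holds, possibly with the roles of $x$ and $y$ exchanged.*

*(a) The sets $I^x$ and $I^y$ intersect.*

*(b) For some $i\in I^y$ and some head in a layer $\ell$, the winner $w$ for $i$ in run $y$ lies in $I^x_{\ell-1}$.*

*(c) For some $i\in I^y$ and some head in a layer $\ell$, a token $j\in I^x_{\ell-1}$ beats that winner $w$. Here $j$ uses its key from run $x$, while $i$ and $w$ use their query and key from run $y$. To beat $w$ means to have a larger score, or an equal score and a smaller index.*

*Proof.* Suppose $(x,y)\notin E$. Then (a) fails. Take $i\in I^y$ and $j\in I^x_{\ell-1}$, so $i\ne j$. The views of $i$ agree in runs $y$ and $xy$. Hence so do its query, its winner $w$, and $v_{\ell-1}(w)$. The view $v_{\ell-1}(j)$ differs between these two runs, so $j\ne w$. It agrees in runs $x$ and $xy$, and $j$ loses to $w$ in run $xy$. Thus (b) and (c) fail.

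Conversely, suppose all the conditions fail. We show by induction on $\ell$ that
$$v_\ell^{xy}(i)=v_\ell^y(i)\ \text{ for }i\notin I^x_\ell,\qquad v_\ell^{xy}(i)=v_\ell^x(i)\ \text{ for }i\notin I^y_\ell,\tag{3}$$
where superscripts denote runs. This is clear for $\ell=0$.

Let $i\in I^y$, so $i\notin I^x$. In run $xy$, the query of $i$ and the views of all tokens outside $I^x_{\ell-1}$ are as in run $y$. Since (b) fails, these tokens include $w$. The tokens in $I^x_{\ell-1}$ have their keys from run $x$, and they lose to $w$ since (c) fails. So $v_\ell^{xy}(i)=v_\ell^y(i)$. If also $i\notin I^y_\ell$, then all four views agree. The case $i\in I^x$ is symmetric.

Now let $i\notin I^x\cup I^y$. In each head, its query, its winner and the winner's view are the same in runs $\emptyset,x,y$. By induction, the query and that view are unchanged in run $xy$. Every competitor has its key from run $x$ or from run $y$, so it still loses. This proves (3).

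Every token lies outside $I^x$ or outside $I^y$. By (3), its final view depends on at most one bit. ∎

### B.3 Halfspace Relations and the Proof of Proposition 11

A *halfspace relation* is a set
$$R=\{(x,y)\in U\times V:\langle\Phi(x),\Psi(y)\rangle>\tau(y)\},$$
where $U,V$ are Borel sets, $\Phi,\Psi$ are Borel maps into $\mathbb R^{2k-1}$, and $\tau$ is a Borel function. Put $n=\lceil\sqrt N\rceil$ and $\beta=N^{-1/(4k^2)}$.

**Lemma 15.** *If $\Pi$ is spread, every halfspace relation $R$ satisfies*
$$\Pi(R)\le12n\,(\omega\otimes\omega)(R)+C_k\beta .$$
*The same holds for pointwise limits of halfspace relations.*

*Proof.* Let $R_y=\{x:(x,y)\in R\}$, and call $y$ *light* if $\omega(R_y)\le1/(2n)$. By Markov's inequality and $\pi\le6\omega$, the other $y$ contribute at most the first term.

A *range* is a set $U\cap\Phi^{-1}(G)$, where $G$ is an open halfspace or the whole space. Draw $n$ points from $\omega$. By the ε-net theorem [HW87], with probability at least $3/4$ they meet every range of mass greater than $\alpha=C_k(\log n)/n$. For each light $y$, they miss $R_y$ with probability at least $1/2$. So we can fix a sample that meets all those ranges, such that the light $y$ whose sets it misses account for at least a quarter of $\int_{\text{light}}\nu_y(R_y)\,d\pi$.

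Let $P$ be the convex hull of the images under $\Phi$ of the sample points in $U$, and first suppose $P\neq\emptyset$. By the upper bound theorem [McM70], a polytope of dimension at most $2k-1$ with at most $n$ vertices has at most $2n^{k-1}$ facets. Including the constraints that define its affine hull, $P$ is an intersection of at most $2n^{k-1}+4k$ closed halfspaces. Their complements define a family $\mathcal F$ of ranges. These miss the sample, so each has mass at most $\alpha$.

By Helly's theorem, an open halfspace disjoint from $P$ is covered by at most $2k-1$ of these complements. So every $R_y$ that misses the sample is covered by at most $2k-1$ members of $\mathcal F$. If $P=\emptyset$, the same conclusions hold with $\mathcal F=\{U\}$.

Since $\Pi$ is spread, the set of $y$ with $\nu_y(B)>\beta$ for some $B\in\mathcal F$ has $\pi$-measure at most
$$C_kn^{k-1}\alpha^k\beta^{-k^2}\le C_k(\log N)^kN^{-1/4}\le C_k\beta .$$
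Every other $y$ whose set misses the sample has $\nu_y(R_y)\le(2k-1)\beta$. Thus the light $y$ contribute at most $C_k\beta$. The statement for limits follows by dominated convergence. ∎

*Proof of Proposition 11.* Fix $(Z,t,s)$ and put $S=\lceil\beta^{-1/3}\rceil$. List $I^x$ and $I^y$ in increasing order. In Lemma 14, fix the condition, the layer, the head, and one of the first $S$ places in each list. This defines at most $5LHS^2$ relations. Each is contained in $E$, and together they cover the pairs in $E$ with $|I^x|,|I^y|\le S$.

We check that Lemma 15 applies to each relation. The requirements that the chosen tokens exist, and that they belong to the set for layer $\ell-1$ where needed, determine $U$ and $V$.

- Conditions (a) and (b) say that an index computed from $x$ equals an index computed from $y$. Placing $[N]$ on a circle makes this a halfspace relation in $\mathbb R^2$.
- For (c), write $\mathbf q$ for the query, $\mathbf k$ for the key of $j$, and $\tau$ for the winner's score. The condition is the pointwise limit, as $\eta\downarrow0$, of
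$$\langle\mathbf k(x),\mathbf q(y)\rangle-\eta j(x)>\tau(y)-\eta w(y).$$
With the roles exchanged, it is the limit of
$$\langle\mathbf q(x),\mathbf k(y)\rangle-\big(\tau(x)-\eta w(x)\big)>\eta j(y).$$
Both are halfspace relations in dimension $r+1\le2k-1$.

Now average over $(Z,t,s)$. Lemmas 13 and 15, together with the bounds on the marginals of $\Pi$, give
$$\mathbb E\,\Pi(E)\le\frac{12K}S+5LHS^2\Big(\frac{12nK}N+C_k\beta\Big)\le C_kK^2\beta^{1/3}.$$

If $r\ge2$, then $k\le r$, and (1) gives $K^2\le N^{0.016/k^2}$. If $r=1$, then $k=2$, and (1) gives $K^2\le N^{0.064/k^2}$. Since $\beta^{1/3}=N^{-1/(12k^2)}$ and $1/12-0.064>1/100$, the proposition follows. ∎

### B.4 Proof of Theorem 4

**Points and polynomials.** A *target* is described by $(\xi,\zeta,\varsigma)$, uniform in $[0,1]\times[-3,3]\times\{\pm1\}$. A *source* is described by a polynomial $g(\xi)=\sum_{l<k}g_l\xi^l$ with independent coefficients. The coefficient $g_0$ is uniform in $[-1,1]$, and the others are uniform in $[-1/k,1/k]$. Thus $|g|\le2$ on $[0,1]$.

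We linearize the squared vertical distance, a standard device for incidence problems [Eri95]. Let $\varphi(\xi,\zeta)\in\mathbb R^{3k-1}$ list the monomials
$$\zeta^2,\qquad \zeta\xi^l\ \ (0\le l<k),\qquad \xi^l\ \ (1\le l\le2k-2),$$
scaled by one constant so that $\|\varphi\|\le1/2$. There is a nonzero vector $\psi(g)$ with $\langle\varphi,\psi(g)\rangle=g_0^2-(\zeta-g(\xi))^2$. Define unit vectors in $\mathbb R^{3k}$ by
$$\tilde x=\big(\varphi,\ \varsigma\sqrt{1-\|\varphi\|^2}\big),\qquad\tilde y=\big(\psi/\|\psi\|,\ 0\big).$$
For fixed $g$, their inner product is a strictly decreasing function of $|\zeta-g(\xi)|$. It does not depend on $\varsigma$.

**Placing the tokens.** This is the step that requires $A$ not to be a positive multiple of $I$. There is a unit vector $y_0$ with $Ay_0\ne0$ and $x_0:=Ay_0/\|Ay_0\|\ne y_0$. Otherwise $\mathbb R^d$ would be the union of $\ker A$ and finitely many eigenspaces with positive eigenvalues, so it would equal one of those eigenspaces.

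Since $\operatorname{rank}(A)\ge3k+1$, we can identify $\mathbb R^{3k}$ isometrically with a subspace of $\operatorname{range}(A)\cap x_0^\perp$. Choose a linear right inverse $J$ of $A$ on its range with $JAy_0=y_0$. For $\theta\in(0,1)$, define the target token $x$ and the source token $y$ by
$$x=\sqrt{1-\theta^2}\,x_0+\theta\tilde x,\qquad y'=\sqrt{1-\theta^2}\,x_0+\theta\tilde y,\qquad y=\frac{Jy'}{\|Jy'\|}.$$
Let $\omega$ be the equal mixture of the laws of $x$ and $y$.

The vector $Ay$ is a positive multiple of $y'$. So under $f_A$, the source $y$ ranks tokens by their inner product with $y'$. For targets this is at least $1-2\theta^2$. For sources it tends uniformly to $\langle y_0,x_0\rangle<1$ as $\theta\to0$. Fix $\theta$ small enough that every target outranks every source. For $A=-I$, sources have inner product at most $-(1-2\theta^2)$, so $\theta=2/3$ works. Whenever a target is present, a source therefore selects the target minimizing $|\zeta-g(\xi)|$.

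**The planted pair is spread.** For a source $y$, let $C_y$ be the set of targets with $|\zeta-g(\xi)|\le6(\log N)/N$. Then $\omega(C_y)=(\log N)/N$. Let $\pi$ be the law of a source, and let $\nu_y$ be $\omega$ conditioned on $C_y$. Under $\nu_y$, the coordinate $\xi$ is uniform, and $\zeta$ is $g(\xi)$ plus independent noise.

We have $\pi\le2\omega$. Under $\Pi$, the pair $(\xi,\zeta)$ has density at most $1/2$, because $g_0$ does. Under $\omega$ it has density $1/12$. So both marginals are at most $6\omega$.

Fix $B$ and $\beta\in(0,1)$. Draw $y\sim\pi$, and then $k$ independent targets from $\nu_y$. Let $F$ be the event that all of them lie in $B$ and that their coordinates $\xi_1,\dots,\xi_k$ are pairwise at least $\beta/(4k)$ apart. At each draw, the separation condition excludes mass at most $\beta/2$. Hence
$$\Pr[F]\ge(\beta/2)^k\,\pi\{y:\nu_y(B)>\beta\}.$$
Given such separated $\xi_1,\dots,\xi_k$, the Vandermonde determinant formula shows that $(g(\xi_1),\dots,g(\xi_k))$ has density at most $C_k\beta^{-k(k-1)/2}$. Adding independent noise preserves this bound. Therefore
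$$\Pr[F]\le C_k\beta^{-k(k-1)/2}\,\omega(B)^k .$$
Since $k(k+1)/2\le k^2$, the two inequalities show that $\Pi$ is spread.

**The error.** Draw $(Z,t,s)$ as before, and draw $x,y\sim\omega$ independently. Then $X=Z^{xy}$ has law $\omega^N$ and is independent of $(t,s)$. Let $G$ be the event that $y$ is a source, $x\in C_y$, and $f_A$ selects position $t$ for token $s$. Given $(X,s)$, the position $t$ is uniform among the other $N-1$ positions. Thus
$$(N-1)\Pr[G]=\tfrac12\Big(1-\big(1-\tfrac{\log N}N\big)^{N-1}\Big)=\tfrac12-o(1).$$
The first two conditions of $G$ hold with probability $(\log N)/(2N)$, and given them, $(x,y)\sim\Pi$. By Proposition 11,
$$(N-1)\Pr\big[G,\ T_s(X)\ne T_s(Z^y)\big]\le N^{-1/(100k^2)}\log N=o(1).$$

Let $e$ be the last coordinate direction of $\mathbb R^{3k}$. The sign $\varsigma$ of $x$ is independent of the triple $(\mathbb 1_G,Z^y,s)$. So given $G$, we have $\varsigma\langle T_s(Z^y),e\rangle\le0$ with probability at least $1/2$. On the other hand, $\varsigma\langle x,e\rangle\ge\theta\sqrt3/2$.

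Let $\mathcal B$ be the event that $\|T_s(X)-f_A(X)_s\|^2\ge3\theta^2/4$. It depends only on $(X,s)$, so
$$\Pr[\mathcal B]\ge(N-1)\Pr[\mathcal B\cap G]\ge\tfrac14-o(1).$$
For large $N$, the expected squared error is at least $\epsilon_A=\theta^2/8$. For $A=-I$, this is $1/18>1/20$. ∎

## C Proof from Section 6

*Proof of Theorem 6.* Let $\omega=\pi$ be uniform on $\{\pm1/\sqrt d\}^d$, and let $\rho=(2k-1)^{-1/2}$. Let $\nu_y$ flip each coordinate of $y$ independently with probability $(1-\rho)/2>0.21$. Both marginals of $\Pi$ equal $\omega$.

Bonami's inequality [Bon70] states that this noise operator is a contraction from $L^2(\omega)$ to $L^{2k}(\omega)$. Hence $\mathbb E_y\,\nu_y(B)^{2k}\le\omega(B)^k$. By Markov's inequality and $2k\le k^2$, the distribution $\Pi$ is spread.

Take $N=\lfloor e^{\rho^2d/16}\rfloor$. By Hoeffding's inequality, with probability at least $1-Ne^{-\rho^2d/8}=1-o(1)$, the point $x$ is the only other token of $Z^{xy}$ whose inner product with $y$ is at least $\rho/2$. In that case $f_I(Z^{xy})_s=x$.

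Suppose (1) holds. By Proposition 11, $T_s(Z^{xy})=T_s(Z^y)$ with probability $1-o(1)$. Given $(Z^y,s)$, the coordinates of $x$ are independent, and each takes either sign with probability greater than $0.21$. So with probability $1-o(1)$, at least $d/5$ of them have nonpositive product with the corresponding coordinate of $T_s(Z^y)$. The squared error is then at least $1/5>1/9$, contrary to the hypothesis.

Therefore (1) fails. Since $\log N\le d$,
$$L\log(Hd)\ge\frac{\log N}{1000r^2}=\Omega(d/r^3).\qquad∎$$
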